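# Conditionally Tight Bounds for Sampling Reads-From Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reads-from (RF) equivalence can merge exponentially many Mazurkiewicz classes of a concurrent program. The estimator CoEst of Zhang, Majumdar, Mathur, and Ong measures this reduction at a cost of $n^{O(t)}$ per trial, for programs of size $n$ with $t$ threads. We ask how much of the reduction a cheaper trial can see. We consider all samplers that return a weighted execution and give every RF class expected absolute weight at least one.

Assume the nonuniform nondeterministic exponential time hypothesis. There is a constant $c>0$ such that, for every $\alpha\in(0,1)$ and all large $t$, such a sampler running in time $O(n^{c\alpha t})$ sees almost no reduction in the worst case. Its expected absolute weight is at least 99% of the Mazurkiewicz count on some loop-free programs whose RF count is at least $2^{n^{1-\alpha}}$ times smaller. The exponent is tight up to a constant factor: on all such programs, a sampler running in time $n^{\alpha t+O(1)}$ has a mean that gives the logarithm of the reduction to within a factor $1-o(1)$. With unboundedly many threads, the lower bound holds for polynomial time unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Absolute values are essential here. Under a standard derandomization hypothesis, signed weights give an exactly unbiased RF count in polynomial time for any number of threads.

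## 1 Introduction

A model checker based on dynamic partial-order reduction (DPOR) examines one execution from each class of an equivalence relation. Replacing Mazurkiewicz equivalence by reads-from (RF) equivalence leaves fewer classes, but can make each class more expensive to reach. Whether the change pays off for a program $P$ depends on the *reduction ratio* $\rho(P)=C_{\mathrm{RF}}(P)/C_{\mathrm{Maz}}(P)$ of the two class counts.

Zhang et al. [1] estimate this ratio with CoEst. A trial draws a weighted Mazurkiewicz class, as in [2], and keeps the weight only if that class is the canonical member of its RF class. Drawing the sample takes polynomial time for any number $t$ of threads. The canonicality test takes time $n^{O(t)}$, where $n$ is the size of $P$.

Choosing a checker does not require an exact test. If many threads write to a location that nobody reads, a trivial test already removes all the redundancy. One might hope for a cheap test that always keeps at least one member of each RF class and discards most members of the large ones. Even a test that left exponentially many members could reveal that $\rho(P)$ is small. This leads to our question: *how much of the reduction can a trial see without paying for the full test?*

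**The lower bound.** We allow any sampler that returns a weighted execution and gives each RF class expected absolute weight at least one. It need not use an exploration tree or fixed representatives. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, every polynomial-time sampler of this kind has expected absolute weight at least $0.99\,C_{\mathrm{Maz}}(P)$ on some programs with $\rho(P)\le 2^{-n^{1-\alpha}}$. Omitting the test altogether gives exactly $C_{\mathrm{Maz}}(P)$. Under an exponential version of the assumption, the same holds for every large fixed $t$ and time $O(n^{c\alpha t})$.

**A matching algorithm.** Testing canonicality separately in short windows of an execution costs less than testing the whole execution. On loop-free programs with $\rho(P)\le 2^{-n^{1-\alpha}}$, time $n^{\alpha t+O(1)}$ per trial makes the estimated ratio converge to $\rho(P)^{1-o(1)}$. Under the exponential assumption, seeing a reduction of this size therefore costs $n^{\Theta(\alpha t)}$ per trial.

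**The role of signs.** For unboundedly many threads, Zhang et al. rule out polynomial-time unbiased RF counting, assuming $\mathrm{PP}^{\mathrm{NP}}\neq\mathrm{PP}$. Their argument detects a difference of one between two large counts, so it does not address relative error. Their assumption is also false under a standard derandomization hypothesis [3]. Under that hypothesis we give an explicit polynomial-time unbiased sampler with weights of both signs. Our lower bound shows that such a sampler must rely on exponentially large cancellation.

**Organization.** Section 2 fixes the model. Section 3 states the lower bound, and Section 4 gives the two samplers. Section 5 discusses related work. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Programs and Execution Graphs

We use the model of [1]. A program consists of deterministic threads that read and write shared locations under sequential consistency (SC). Execution length, value size, and the cost of a step are polynomial in the program size $n$. Logarithms are to base two.

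The *full graph* of an execution records its labeled events, the source of each read, and the *coherence order* of the writes to each location. The *RF graph* $\pi(G)$ of a full graph $G$ omits coherence. Let $\mathcal M(P)$ be the set of full graphs of maximal executions. We identify Mazurkiewicz classes with the members of $\mathcal M(P)$ and RF classes with their projections. For an RF class $H$, let
$$F(H)=\{G\in\mathcal M(P):\pi(G)=H\}.$$

### 2.2 Samplers

A *sampler* $S$ uses fair random bits and returns either $(\bot,0)$ or a pair $(G,w)$, where $G\in\mathcal M(P)$ and $w$ is a rational number written in binary. Time bounds hold for every choice of random bits. We write $[\cdot]$ for the indicator of a condition. The sampler is

- *RF-unbiased* if $\mathbb E\big(w\,[G\in F(H)]\big)=1$ for every RF class $H$ of every input;
- *covering* if $\mathbb E\big(|w|\,[G\in F(H)]\big)\ge1$ for every such $H$.

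Every RF-unbiased sampler is covering. The *apparent ratio* of a covering sampler is
$$\rho_S(P)=\frac{\mathbb E|w|}{C_{\mathrm{Maz}}(P)}\ \ge\ \rho(P).$$
For nonnegative weights, this is the almost sure limit of the ratio estimate of [1] when $S$ supplies the RF contributions.

The polynomial-time sampler $\mathsf T$ of [2] has nonnegative weights and gives each graph in $\mathcal M(P)$ expected weight one. It is covering, with apparent ratio $1$. CoEst is RF-unbiased with nonnegative weights, so its apparent ratio is $\rho(P)$.

Trials that return several weighted graphs, as in stochastic enumeration, also fit the definition. Pad the list to a power-of-two length, pick an entry uniformly, and multiply its weight by that length.

### 2.3 Complexity Assumptions

Our first assumption is $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, which holds unless the polynomial hierarchy collapses. Our second is its exponential version, the *nonuniform nondeterministic exponential time hypothesis* (nonuniform NETH; compare [4]). It asserts that, for some $\lambda>0$, no family of nondeterministic circuits of size $O(2^{\lambda m})$ recognizes the unsatisfiable 3-CNF formulas with $m$ clauses.

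## 3 How Much Reduction Can a Cheap Trial See?

Fix $\alpha,\delta\in(0,1)$. We say that $S$ *misses the reduction* on a program $P$ of size $n$ if
$$\rho(P)\le 2^{-n^{1-\alpha}}\qquad\text{and}\qquad\rho_S(P)\ge1-\delta .$$
Every loop-free program has $\rho(P)\ge2^{-O(n\log n)}$, so for small $\alpha$ this reduction is nearly as large as possible.

**Theorem 1 (Appendix A).**

*(a) Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, every polynomial-time covering sampler misses the reduction on infinitely many loop-free programs with Boolean shared variables. The number of threads grows with the program.*

*(b) Assume nonuniform NETH. There is a constant $c>0$, independent of $\alpha$ and $\delta$, such that the following holds for all sufficiently large $t$. Every covering sampler for $t$-thread programs that runs in time $O(n^{c\alpha t})$ misses the reduction on infinitely many loop-free $t$-thread programs with Boolean shared variables.*

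**Proof idea.** The program has $k$ rounds, each offering a choice between two constraint instances. Only the coherence order records which instance was solved. If all $2k$ instances have unique solutions, each successful RF class has exactly $2^k$ members.

Pick one member and make the $k$ instances it does not use unsolvable. It is now alone in its RF class, so it must receive expected absolute weight at least one. If it had noticeably less before, then making some single instance unsolvable raised its weight. Lower bounds on weights have short certificates, and these would certify unsolvability.

**Consequences.** Under the respective assumptions, the theorem limits three ways of speeding up CoEst.

First, consider a cheaper test that accepts at least one member of each RF class. Applied to the samples of $\mathsf T$, it gives a covering sampler. On the hard programs it must therefore accept a $1-\delta$ fraction of all Mazurkiewicz classes.

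Second, Zhang et al. ask about sampling an RF exploration tree directly. If the leaves supply executions and cover all RF classes, Knuth's estimator [5] on that tree is a covering sampler. Its cost per trial is subject to the same bound.

Third, an RF-unbiased sampler within these time bounds must use negative weights. Since $\mathbb E(w^2)\ge(\mathbb E|w|)^2$, on the hard programs it has
$$\frac{\operatorname{Var}(w)}{C_{\mathrm{RF}}(P)^2}\ \ge\ \frac{(1-\delta)^2}{\rho(P)^2}-1 .$$

**Scope.** The theorem does not cover estimators that return only a number. If $\mathrm{NP}=\mathrm{UP}$, then $\mathrm{SpanP}=\#\mathrm P$ [6], and the RF count has a nonnegative polynomial-time unbiased estimator of that kind. Excluding these under the assumption of (a) would prove that $\mathrm{NP}=\mathrm{UP}$ collapses the polynomial hierarchy, which to our knowledge is open.

## 4 Windowed and Signed Sampling

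**A windowed canonicality test.** Order executions lexicographically by their sequences of thread identifiers. For an integer $L\ge1$, the sampler $S_L$ works as follows.

1. Draw $(G,w)$ from $\mathsf T$. If $G=\bot$, return $(\bot,0)$.
2. Compute the least execution $\sigma$ with full graph $G$.
3. Cut $\sigma$ into consecutive windows of $L$ events, the last possibly shorter.
4. If reordering a single window gives a smaller execution with the same RF graph, return $(\bot,0)$. Otherwise return $(G,w)$.

**Theorem 2 (Appendix B).** *The sampler $S_L$ is covering and has nonnegative weights. On programs with $t$ threads and executions of length at most $N$, it runs in time $(L+1)^t\,\mathrm{poly}(n)$ and satisfies*
$$\rho(P)\ \le\ \rho_{S_L}(P)\ \le\ (L+1)^{t(\lceil N/L\rceil-1)}\rho(P).$$
*For fixed $t$ and $L=\lceil n^\alpha\log^2n\rceil$, the time is $O(n^{\alpha t+c_0})$, with $c_0$ independent of $t$. With this choice, $\rho_{S_L}(P)=\rho(P)^{1-o(1)}$ on loop-free programs with $\rho(P)\le2^{-n^{1-\alpha}}$.*

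Taking $L=N$ recovers the guarantee of CoEst. The last statement shows that the exponent in Theorem 1(b) has the right dependence on both $\alpha$ and $t$. As with CoEst, the guarantee concerns the mean, and convergence may require many trials.

**Cancellation in place of consistency checking.** With signed weights, further samples can cancel the surplus members of a class.

**Proposition 3 (Appendix C).** *There is a polynomial-time RF-unbiased sampler for programs with any number of threads that uses polynomial-length advice depending only on $n$. Randomly generated advice is correct for all programs of size $n$ with probability at least $1-2^{-n}$. No advice is needed if some language in $\mathrm{DTIME}(2^{O(n)})$ requires SAT-oracle circuits of size $2^{\Omega(n)}$ at all large input lengths.*

Under the last hypothesis, Klivans and van Melkebeek [3] obtain $\mathrm{NP}\subseteq\mathrm{SPP}$, which already implies an unbiased estimator of the RF count. Proposition 3 adapts that argument to return executions. It shows why Theorem 1 must concern $|w|$.

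## 5 Related Work

**Counting and consistency.** The closest work is that of Zhang et al. [1], which builds on [2]. Their hardness results for accurate approximation hold already for two threads. There CoEst achieves the correct mean in polynomial time, so those results do not determine the cost of a correct mean.

SC consistency of an RF graph is NP-complete [7], polynomial for a fixed number of threads [8], and W[1]-hard in that number [9]. Our gadget borrows the write-then-read markers of [7] and the idea from [9] of encoding a choice by a thread's position. We need the additional property that each solution gives exactly one coherence order. The windowed test applies the usual search over thread prefixes [8, 9] locally. Farzan and Mathur [10] study a different parametrized approximation of RF equivalence, for monitoring.

**Selecting witnesses.** Hemaspaandra et al. [11] show that nondeterministically selecting a unique satisfying assignment collapses the polynomial hierarchy. Their comparison of two instances is the model for one of our rounds. Extensions to few outputs appear in [12, 13], and related limits on randomized isolation in [14, 15]. We treat fractional weights and use a product of rounds to exclude even a constant-factor saving on exponentially many witnesses. Our use of minimax to obtain advice follows work on instance compression [16].

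**Signed counting.** The product identity behind Proposition 3 comes from the use of isolation to place problems in gap-defined classes [3, 17].

## 6 Conclusion

Under nonuniform NETH, the $n^{O(t)}$ cost of CoEst is optimal, up to the constant in the exponent, among RF-unbiased samplers with nonnegative weights. Allowing bias gives a tradeoff: a covering sampler needs time $n^{\Theta(\alpha t)}$ to see every reduction by a factor $2^{n^{1-\alpha}}$ in loop-free programs. The exact constant remains open, as does the power of nonnegative estimators that return no execution.

## A Proof of Theorem 1

We use two known results.

**Set lower bounds [18].** There are polynomial-size nondeterministic circuits that take a circuit $C$, a binary integer $K\ge1$, and a unary integer $u$. They accept if $C$ has at least $K$ satisfying assignments and reject if it has at most $(1-1/u)K$. They are obtained from the Goldwasser–Sipser protocol by amplifying it and fixing its coins.

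**Isolation [19].** One can sample in polynomial time a system of affine equations over $\{0,1\}^s$ such that, for any fixed nonempty set, exactly one element satisfies the system with probability $\Omega(1/s)$. Consequently, a randomized polynomial-time map on 3-CNF formulas preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability.

### A.1 One Round

Let $q\ge2$. A *$(q,d)$-instance* consists of ordered sets $D_i\subseteq\{i\}\times\{1,\dots,d\}$ for $1\le i\le q$, together with *forbidden pairs* of elements from different sets. A *solution* chooses one $a_i\in D_i$ for each $i$ and contains no forbidden pair. An instance is encoded in $O(q^2d^2)$ bits.

The round for an instance has a controller and $q$ workers. All locations start at zero. The instruction `W(x,v)` writes $v$ to $x$. The instruction `R(x,v)` reads $x$, records a local *mismatch* if the value is not $v$, and continues in either case. Each forbidden pair $e=\{a,b\}$ has a location $x_e$, and we fix distinct bits $v(e,a)$ and $v(e,b)$. All loops below are unrolled.

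```
Controller:
  for i = 1..q:  W(start_i,1); W(g_i,1)
  for i = 1..q:  W(h_i,1)
                                       // the moment τ
  for i = 1..q:  R(h_i,1)
  for i = 1..q:  R(g_i,1); W(end_i,1); R(done_i,1)

Worker i:
  R(start_i,1)
  for a in D_i, in order:              // block a
      R(g_i,0)
      for each forbidden e containing a:  W(x_e, v(e,a))
      R(h_i,0); W(h_i,0)
      for each forbidden e containing a:  R(x_e, v(e,a))
      W(g_i,0)
  R(end_i,1); R(g_i,0); R(h_i,0); W(done_i,1)
```

A complete execution of the round is *clean* if it has no mismatch.

**Lemma 4.** *All clean executions have the same RF graph. Their full graphs correspond bijectively to the solutions, and the solution can be read from the graph in polynomial time.*

*Proof.* In a clean execution, each read of a `start`, `end`, or `done` location reads its only noninitial write. For every other read, the expected value excludes writes by other threads. Its source is therefore the latest preceding write to that location in its own thread, or initialization if there is none. This fixes the RF graph.

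**Soundness.** Consider a clean execution. Because of `end_i`, worker $i$ accesses $g_i$ at least once after the controller writes it. The first such access cannot be a read, which would return $1$. It is thus the closing write of some block $a_i$. The opening read of this block precedes the controller's write to $g_i$. Its closing write follows the controller's read of $g_i$, since that read returns $1$. In particular, block $a_i$ starts before $\tau$ and ends after $\tau$.

The same argument for $h_i$ gives a block whose read of $h_i$ precedes the controller's write and whose write to $h_i$ follows the controller's read. This block also contains $\tau$, so it is $a_i$. Hence block $a_i$ writes its locations $x_e$ before $\tau$ and reads them after $\tau$.

Call the interval from a block's write of $x_e$ to its read of $x_e$ a *span*. The two spans on $x_e$ are disjoint, since otherwise the later write would spoil the other block's read. All spans of the chosen blocks contain $\tau$. No two chosen blocks therefore form a forbidden pair, and $(a_1,\dots,a_q)$ is a solution.

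**The solution determines coherence.** On both $g_i$ and $h_i$, the controller's write immediately precedes the write of block $a_i$ in coherence order. This fixes these orders and shows how to recover $a_i$.

It remains to order the spans on $x_e$, where $e=\{a,b\}$, $a\in D_i$, $b\in D_j$, and $i<j$. The span of $a$ precedes, contains, or follows $\tau$ according as $a<a_i$, $a=a_i$, or $a>a_i$. The same holds for $b$ and $a_j$. If the spans fall into different cases, disjointness fixes their order. They cannot both contain $\tau$.

If both precede $\tau$, block $a$ ends before the controller writes $g_i$, and hence before it writes `start_j`. If both follow $\tau$, block $a$ ends before the controller reads `done_i`, while block $b$ starts after the controller's later read of $g_j$. In both cases $a$ comes first.

**Completeness.** Given a solution, use the following schedule.

1. For each $i$ in turn, the controller writes `start_i`, worker $i$ runs through the opening read of block $a_i$, and the controller writes $g_i$.
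2. Each worker runs through the read of $h_i$ in its chosen block.
3. The controller writes and then reads all the $h_i$.
4. Each worker writes $h_i$ and reads the locations $x_e$ of its chosen block.
5. For each $i$ in turn, the controller reads $g_i$ and writes `end_i`, worker $i$ finishes, and the controller reads `done_i`.

Unchosen blocks run without interruption, and chosen blocks share no $x_e$. No worker accesses $g_i$ or $h_i$ between the controller's write and read of it, and the next access restores $0$. Every read thus returns its expected value. ∎

### A.2 The Program

Let $\Phi=(\varphi_{j,b})$ be a tuple of $(q,d)$-instances, indexed by $1\le j\le k$ and $b\in\{0,1\}$. For each $j$, combine $\varphi_{j,0}$ and $\varphi_{j,1}$ into one $(q,2d)$-instance. Take disjoint unions of their respective sets, keep their forbidden pairs, and also forbid all pairs from different sets that mix the two instances. A solution of the combination is a solution of exactly one of its two parts.

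The program $P_\Phi$ has $q+1$ threads. Each runs its code for the $k$ combined instances in order, with fresh locations in every round. The threads then finish as follows.

- Each worker $i$ writes $1$ to `ok_i` if it recorded no mismatch.
- Worker $1$ then writes $1$ to fresh locations $z_1,\dots,z_\ell$, unconditionally.
- The controller reads every `ok_i`. If all are $1$ and it recorded no mismatch, it reads $z_1,\dots,z_\ell$.

Here $\ell=N_0\lceil\log(q+2)\rceil$, where $N_0=O(kq^2d^2)$ depends only on $k,q,d$ and bounds the number of events outside the $z_i$. The program is loop-free and has Boolean shared variables. Its size is between $k$ and $kq^2d^2\,\mathrm{polylog}(kqd)$.

Call a maximal execution *successful* if it reads the $z_i$, and let $y\in\{0,1\}^\ell$ be the values read. Its restriction to each round is clean. By Lemma 4, its full graph is determined by $y$ and one solution per round, while its RF graph $H_{\Phi,y}$ depends only on $\Phi$ and $y$.

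Every choice of $y$ and solutions occurs. Run the rounds in order, write and read the `ok` flags, and then schedule each write to $z_i$ before or after the matching read. The *pattern* $\beta\in\{0,1\}^k$ of a successful graph records which instance is solved in each round.

An unsuccessful graph is determined by the sequence of thread identifiers of the events outside the $z_i$. There are at most $(q+2)^{N_0}\le2^\ell$ such sequences.

Let $U$ be the set of $(q,d)$-instances with exactly one solution and $Z$ the set with none. For $\Phi\in U^{2k}$ we obtain
$$2^{k+\ell}\le C_{\mathrm{Maz}}(P_\Phi)\le(1+2^{-k})2^{k+\ell},\qquad C_{\mathrm{RF}}(P_\Phi)\le2^{\ell+1},\qquad\rho(P_\Phi)\le2^{1-k}.\tag{1}$$

### A.3 From a Saving to a Certificate

**Lemma 5.** *Let $0<\gamma<1$, and let a covering sampler run in time at most $T$ on all programs $P_\Phi$ with parameters $q,d,k$. Suppose that $\mathbb E|w|\le(1-\gamma)2^{k+\ell}$ whenever $\Phi\in U^{2k}$. Then a nondeterministic circuit of size $(qdkT/\gamma)^{O(1)}$ accepts every instance in $Z$ and rejects every instance in $U$. The exponent is an absolute constant.*

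*Proof.* Run the sampler on $P_\Phi$ with coins $r\in\{0,1\}^T$. Let $X_{\beta,y}(\Phi,r)$ be $|w|$ if the returned graph is successful with pattern $\beta$ and values $y$, and zero otherwise. Put
$$m_{\beta,y}(\Phi)=\mathbb E_rX_{\beta,y}(\Phi,r),\qquad f_{\beta,y}(\Phi)=\min\{1,m_{\beta,y}(\Phi)\},\qquad\Delta=\gamma/k.$$
A *context* $\kappa$ consists of $\beta$, $y$, one open position of $\Phi$, and instances from $U\cup Z$ for all other positions. Write $X_\kappa(\varphi,r)$, $m_\kappa(\varphi)$, and $f_\kappa(\varphi)$ for the values obtained by placing $\varphi$ in the open position.

**A context for each pair of distributions.** Let $\mu$ and $\nu$ be distributions on $U$ and $Z$. Draw all entries of $\Phi$ independently from $\mu$. The $2^{k+\ell}$ numbers $m_{\beta,y}(\Phi)$ sum to at most $\mathbb E|w|$. Some fixed pair $(\beta,y)$ therefore satisfies $\mathbb E_\Phi f_{\beta,y}(\Phi)\le1-\gamma$.

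For $j=1,\dots,k$, replace the entry at $(j,1-\beta_j)$ by an independent sample from $\nu$. After all replacements, $H_{\Phi,y}$ is an RF class with exactly one full graph, whose pattern is $\beta$. Since the sampler is covering, $f_{\beta,y}(\Phi)=1$.

One of the $k$ replacements thus raises the expectation by at least $\Delta$. Fixing the other entries by averaging gives a context $\kappa$ with
$$\mathbb E_{\psi\sim\nu}f_\kappa(\psi)-\mathbb E_{\varphi\sim\mu}f_\kappa(\varphi)\ge\Delta.\tag{2}$$

**One list for all instances.** Consider the finite game in which one player picks $\kappa$, the other picks $(\varphi,\psi)\in U\times Z$, and the payoff is $f_\kappa(\psi)-f_\kappa(\varphi)\in[-1,1]$. Against a distribution on pairs, the expected payoff depends only on the marginals. By (2) and the minimax theorem, some distribution on contexts has expected payoff at least $\Delta$ against every pair.

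There are $2^{O(q^2d^2)}$ pairs. Hoeffding's inequality and a union bound give a list of $O(q^2d^2/\Delta^2)$ contexts with average payoff at least $\Delta/2$ against every pair. Let $\bar f$ be the average of $f_\kappa$ over this list, and let $\theta=\max_{\varphi\in U}\bar f(\varphi)$. Then $\bar f\le\theta$ on $U$, and $\bar f\ge\theta+\Delta/2$ on $Z$.

**The circuit.** Put $u=\lceil8/\Delta\rceil$ and $B=u2^T$. On input $\varphi$, let $K_\kappa$ count the pairs $(r,i)$ with $i$ an integer and $1\le i\le uX_\kappa(\varphi,r)$. A circuit of polynomial size recognizes these pairs, and
$$m_\kappa(\varphi)-1/u\ \le\ K_\kappa/B\ \le\ m_\kappa(\varphi).$$
For each listed context, our circuit guesses an integer $K'_\kappa\in[0,B]$. If the guess is positive, it runs the set lower bound for the claim $K_\kappa\ge K'_\kappa$ with parameter $u$. It accepts if all checks pass and the average of $K'_\kappa/B$ is at least $\theta+\Delta/4$. The list and the corresponding integer threshold on $\sum_\kappa K'_\kappa$ are hardwired.

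For an input in $Z$, the guesses $K'_\kappa=\min\{B,K_\kappa\}$ pass and give an average of at least $\bar f-1/u\ge\theta+3\Delta/8$.

For any input, passing guesses satisfy $K_\kappa\ge(1-1/u)K'_\kappa$ and $K'_\kappa\le B$. Hence $K'_\kappa/B\le f_\kappa(\varphi)+1/u$. On $U$ the average is therefore at most $\theta+\Delta/8$, and the circuit rejects. ∎

### A.4 Completing the Proof

Suppose that a sampler as in (a) or (b) misses the reduction on only finitely many of the stated programs. Set $k=\lceil(qd)^{4/\alpha}\rceil$. When $qd$ is large, the size $n$ of $P_\Phi$ satisfies $k\le n\le k^{1+\alpha}$, so
$$n^{1-\alpha}\le k^{1-\alpha^2}\le k-1.$$
By (1), every $\Phi\in U^{2k}$ has $\rho(P_\Phi)\le2^{-n^{1-\alpha}}$. For large $qd$ the sampler does not miss this reduction, and thus
$$\mathbb E|w|<(1-\delta)(1+2^{-k})2^{k+\ell}\le(1-\delta/2)2^{k+\ell}.$$
Lemma 5 applies with $\gamma=\delta/2$.

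**From formulas to instances.** Split the $m$ clauses of a 3-CNF formula into $q$ groups of at most $\lceil m/q\rceil$ clauses. Let $D_i$ list the assignments to the variables of group $i$ that satisfy that group. Forbid two assignments from different groups if they disagree on a variable. This gives a $(q,d)$-instance with $d=8^{\lceil m/q\rceil}$. Its solutions correspond bijectively to the satisfying assignments of the variables occurring in the formula.

**Part (a).** Take $q=m$ and $d=8$. Both $k$ and $T$ are polynomial in $m$. We obtain polynomial-size nondeterministic circuits that accept unsatisfiable formulas and reject uniquely satisfiable ones.

By a union bound, polynomially many fixed coin strings for the isolation map give every satisfiable formula of a given length at least one uniquely satisfiable image. Pad the images to a common number of clauses by repeating clauses. Accept a formula if all its images are accepted. This recognizes unsatisfiability, so $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

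**Part (b).** Fix $q=t-1$ and let $m$ grow. To avoid enlarging the formula, we isolate a solution by the standard method of subsampling each set. For each $i$, choose $j$ uniformly from $\{1,\dots,\log d+1\}$ and keep each element of $\{i\}\times\{1,\dots,d\}$ independently with probability $2^{-j}$.

For a fixed subset of size $a\ge1$, some available $j$ satisfies $2a\le2^j<4a$. Given this $j$, exactly one element of the subset survives with probability
$$a2^{-j}(1-2^{-j})^{a-1}\ge1/8.$$
Apply this first to the elements of $D_1$ that occur in solutions, then to the elements of $D_2$ that occur in the remaining solutions, and so on. A solvable instance becomes uniquely solvable with probability at least $(8(\log d+1))^{-q}$. An unsolvable instance stays unsolvable.

There are $2^{O(m\log m)}$ formulas with $m$ clauses over at most $3m$ variables. For fixed $q$, polynomially many fixed subsamplings therefore suffice for all of them. Accepting when the circuit of Lemma 5 accepts every subsampled instance recognizes unsatisfiability.

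It remains to bound the size. We have $qd\le k$, $n\le k^2$, $T=O(k^{2c\alpha t})$, and $\log k=12m/(\alpha q)+O(1)$. Since $t\le2q$, the logarithm of the total circuit size is at most
$$C\left(\frac1{\alpha q}+c\right)m+O(\log m),$$
where $C$ is absolute and the last term may depend on $t,\alpha,\delta$ and the sampler. Choose $c=\lambda/(4C)$, and take $t$ large enough that $C/(\alpha q)\le\lambda/4$. The circuits then have size $O(2^{\lambda m})$, contradicting nonuniform NETH. ∎

## B Proof of Theorem 2

**Executions as paths.** Fix an RF class $H$. A *cut* consists of the initialization writes and a prefix of each thread's events in $H$. At a cut $X$, call a thread's next event *legal* in the following cases.

- A read is legal if its source belongs to $X$.
- A write to $x$ is legal if every read of $x$ whose source belongs to $X$ also belongs to $X$.

These conditions say that every source precedes its read, with no other write to that location in between. The executions with RF graph $H$ are therefore exactly the paths of legal steps from the smallest cut to the largest. Legality depends only on $H$ and the current cut.

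**Running time.** Step 2 is a greedy topological sort of the ordering constraints of $G$. A window passes step 4 exactly when it is the least path between its two boundary cuts. At most $(L+1)^t$ cuts lie between them. Backward reachability followed by a greedy forward pass finds the least path in time $(L+1)^t\,\mathrm{poly}(n)$.

**Accepted graphs.** The least execution of $H$ is also the least execution of its own full graph, and none of its windows can be improved. At least one member of $F(H)$ is thus accepted.

Conversely, an accepted execution is determined by $H$ and its boundary cuts, since each window is the least path between them. There are at most $\lceil N/L\rceil-1$ inner boundaries, and each has at most $(L+1)^t$ possibilities given the previous one. Every accepted graph has expected weight one under $\mathsf T$. Summing over $H$ gives the displayed bounds.

For loop-free programs we may take $N=n$. With $t$ fixed and $L=\lceil n^\alpha\log^2n\rceil$,
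$$\log\frac{\rho_{S_L}(P)}{\rho(P)}\le\frac{tn}{L}\log(L+1)=O\!\left(\frac{n^{1-\alpha}}{\log n}\right).$$
This is $o(\log(1/\rho(P)))$ when $\rho(P)\le2^{-n^{1-\alpha}}$. Finally, $(L+1)^t=O(n^{\alpha t+1})$, which gives the time bound. ∎

## C Proof of Proposition 3

**The advice.** Encode the full graphs of programs of size $n$ uniquely by strings of length $s=\mathrm{poly}(n)$. Let $A_1,\dots,A_K$ be the solution sets of independent affine systems from the isolation result in Appendix A. Call this list *good* if, for every program of size $n$ and each of its RF classes $H$, some $A_j$ contains exactly one member of $F(H)$.

There are at most $2^{n+s}$ such pairs of a program and a class. For a suitable $K=O(s(n+s))$, a union bound shows that the list is good with probability at least $1-2^{-n}$.

**The sampler.** Draw independent samples $(G_0,w_0),\dots,(G_K,w_K)$ from $\mathsf T$. Return $G_0$ with weight
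$$w=w_0\sum_{j=1}^K[G_0\in A_j]\prod_{1\le i<j}\Big(1-w_i\,[G_i\in A_i\text{ and }\pi(G_i)=\pi(G_0)]\Big),$$
where conditions involving $\bot$ are false. This takes polynomial time.

Fix $H$ and put $s_j=|A_j\cap F(H)|$. Independence and telescoping give
$$\mathbb E\big(w\,[G_0\in F(H)]\big)=\sum_{j=1}^Ks_j\prod_{i<j}(1-s_i)=1-\prod_{j=1}^K(1-s_j).$$
For a good list, some $s_j$ equals $1$, so the expectation is exactly $1$.

**Removing the advice.** Under the stated hypothesis, Klivans and van Melkebeek [3] give a pseudorandom generator against SAT-oracle circuits. In particular, in time polynomial in a size bound, one can list strings that include an accepted input of every SAT-oracle circuit of that size accepting at least half of its inputs.

For fixed $P$ and $H$, membership in $F(H)$ is decidable in polynomial time. A polynomial-size SAT-oracle circuit can therefore take the coins for $O(s)$ affine systems and test whether one of them isolates a member of $F(H)$. With a suitable constant, it accepts at least half of its inputs. Its size is bounded in terms of $n$ alone. Concatenating the systems produced from all listed strings thus gives a good list in polynomial time. ∎
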